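# THE LOCAL MINIMAX CONSTANT FOR UNIFORM RELATIVE ERROR PREDICTION FROM INDEPENDENTLY CENSORED α-MIXING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the relative error regression function of a stationary α-mixing sequence whose bounded responses are right censored by an independent i.i.d. sequence with sufficient follow-up. We assume a mixing exponent $\nu>2$, enough inverse moments, a known bound on the Hessian, and regularity of the design and of the conditional laws. We replace the known almost sure uniform bound $O((\log n/n)^{2/(d+4)})$ by a bound with an identified constant, achieved by a new estimator. On convex bodies this constant is locally minimax, provided that the response has a bounded conditional density and the Hessian bound is strict. The constant depends on the serial dependence. It never exceeds the constant for independent data with the same marginal law, and it can be smaller by an arbitrarily large factor.

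*Key words and phrases.* Censored data, relative regression, strong mixing, uniform norm, exact minimax constant.

## 1. Introduction

Durations recorded one after another are often both censored and dependent. These two features are usually treated as separate obstacles. We show that dependence can repair part of the loss caused by censoring, and we determine how much.

Let $T>0$ be a response and $X\in\mathbb R^d$ a covariate. Park and Stefanski [18] showed that the predictor with the least mean squared relative error is
$$r(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.$$
Kernel estimators of $r$ were studied by Jones et al. [10] for complete data, by Khardani and Slaoui [12] for censored data, and by Bouhadjera and Ould Saïd [2] for censored time series. Our starting point is Theorem 3.1 of Khardani, Nefzi and Thabet [11]. It concerns a Kaplan–Meier weighted kernel estimator $r_n$ when $\alpha(j)=O(j^{-\nu})$ with $\nu>4$. At the best bandwidth it states that
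$$\sup_{x\in S}|r_n(x)-r(x)|=O(\rho_n)\quad\text{a.s.},\qquad \rho_n=(\log n/n)^{2/(d+4)}.\tag{1}$$

For ordinary regression with censored mixing data, see Guessoum and Ould Saïd [9] and El Ghouch and Van Keilegom [6]. For independent data, Maillot and Viallon [15] proved a law of the logarithm for the weighted estimator. Its variance can be reduced by the augmentation of Robins and Rotnitzky [20], which was brought to regression by Rubin and van der Laan [21]; see also Sandqvist [22]. Exact minimax constants in the uniform norm were found for uncensored Gaussian models by Korostelev [13], Donoho [5], Bertin [1] and Gaïffas [7]. Xiao et al. [24] reduced the variance of a kernel smoother by using a linear model for correlated errors.

We identify the best constant in (1), under the assumptions of Section 3 and with no model for the dependence. It is governed by a variance $\sigma_*^2(x)$ which depends on the law of the whole process, because the neighbours in time of a censored observation carry information about it. This variance is at most the efficient variance for independent data, which in turn is at most the variance in [11]. We construct an estimator that attains the constant without knowing the dependence, and we prove a matching local minimax lower bound. The rate (1) itself is obtained for every $\nu>2$ and every $d$, given enough inverse moments. To our knowledge, no efficiency bound of this kind has been established for nonparametric regression with censored time series.

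Section 2 describes the model and the estimator. Section 3 contains the assumptions and the results, and Section 4 an example. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Description of the model and estimator

Let $Z=(Z_i)_{i\in\mathbb Z}$, $Z_i=(X_i,T_i)$, be strictly stationary. Let $F$ be the distribution function of $T_0$ and $\tau_F$ its upper endpoint. The censoring times $C_i>0$ are i.i.d., independent of $Z$, with an unknown continuous distribution function $G$. Put $\bar G=1-G$ and $\Lambda=-\log\bar G$. We observe
$$O_i=(X_i,Y_i,\delta_i),\qquad Y_i=T_i\wedge C_i,\quad \delta_i=1_{\{T_i\le C_i\}},\qquad 1\le i\le n.$$
Write $f$ for the density of $X_0$, $\mathbb E_x$ for expectation given $X_0=x$, and $m_\ell(x)=f(x)\mathbb E_xT_0^{-\ell}$, so that $r=m_1/m_2$. Set
$$W_{\ell,i}=\frac{\delta_iY_i^{-\ell}}{\bar G(Y_i)},\qquad \psi_x=T_0^{-1}-r(x)T_0^{-2},\qquad \xi_x=W_{1,0}-r(x)W_{2,0}.$$
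Then $\mathbb E[W_{\ell,i}\mid Z]=T_i^{-\ell}$ and $\mathbb E_x\psi_x=0$.

**The efficient variance.** The variable $\xi_x$ is one unbiased substitute for $\psi_x$. Allowing all substitutes built from neighbouring observations, define
$$\sigma_q^2(x)=\frac{f(x)}{m_2^2(x)}\inf\Big\{\mathbb E_x\Psi^2:\ \Psi=\Psi(O_{-q},\dots,O_q),\ \mathbb E_x[\Psi\mid Z]=\psi_x\Big\},\qquad \sigma_*^2=\inf_{q\ge0}\sigma_q^2.\tag{2}$$
This is a projection problem for multivariate censored data. Already for pairs, such problems have no closed-form solution in general [19].

**The constant.** For a function $g$ with locally Lipschitz gradient, let $[g]_D$ be the essential supremum over $D$ of the operator norm of $\nabla^2g$. For a given $L>0$, put
$$\kappa=\sup\{\phi(0):\ \phi\text{ compactly supported},\ [\phi]_{\mathbb R^d}\le1,\ \|\phi\|_2\le1\},$$
$$\mathcal C(v)=\kappa L^{d/(d+4)}\Big(\frac{2dv}{d+4}\Big)^{2/(d+4)},\qquad \lambda_n=\frac{d\log n}{d+4},\qquad h_v=\Big(\frac{2v\lambda_n}{L^2n}\Big)^{1/(d+4)}.\tag{3}$$
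Thus $\kappa Lh_v^2=\mathcal C(v)\rho_n$. The number $\kappa$ depends only on $d$ and is an optimal recovery constant, as in [5].

**Controls.** Given $Z$, the processes
$$M_j(t)=(1-\delta_j)1_{\{Y_j\le t\}}-\Lambda(Y_j\wedge t)$$
are independent martingales with predictable variations $\Lambda(Y_j\wedge t)$; see [8]. For $|j|\le q$, let $O^{(j)}$ be the vector $(O_{-q},\dots,O_q)$ with the entries $X_0,Y_j,\delta_j$ deleted. A *control* $a$ is a finite rational linear combination of variables
$$1_{\{O^{(j)}\in\mathcal R\}}M_j(t),$$
where $\mathcal R$ is a rectangle with rational vertices and $t\ge0$ is rational. Every control satisfies $\mathbb E[a\mid Z]=0$. Let $t(a)$ be the largest $t$ occurring in $a$, and let $a_i$ be the shift of $a$ by $i$ time units. We enumerate these countably many expressions once and for all, starting with $a=0$, for which $t(a)=0$.

**The estimator.** Fix an integer $k\ge6$ and take the kernel $K$ of Lemma 5.1. Put $\mathbf K(u)=(K(u),c_du^{\top}1_{\{|u|\le1\}})^\top$, with $c_d$ chosen so that $\int\mathbf K(u)(1,u^\top)\,du$ is the identity matrix $I$.

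Divide the sample into $J=\lceil k\log n\rceil$ consecutive stretches of length $\lfloor n/J\rfloor$, and remove $\lfloor n/\log^2n\rfloor$ indices at both ends of each. This leaves $J$ blocks of a common length $Q\sim n/J$.

A *triple* $(x,a,v)$ consists of a point $x$ of the cubic lattice of mesh $\rho_n^{1/2}/\log n$, one of the first $k$ controls $a$, and a number $v\in\{1/k,2/k,\dots,k\}$. For each triple let $h=h_v$ and $u_i=(X_i-x)/h$.

*Step 1.* In a block $b$, compute the Nelson–Aalen estimator
$$\hat\Lambda(t)=\sum_{i\in b}\frac{(1-\delta_i)1_{\{Y_i\le t\}}}{\#\{j\in b:Y_j\ge Y_i\}}.$$
Let $\hat a_i$ be $a_i$ with $\hat\Lambda$ in place of $\Lambda$, and let $\hat W_{\ell,i}=\delta_iY_i^{-\ell}\min(k,e^{\hat\Lambda(Y_i)})$. Define
$$\hat\Gamma=\frac1{Qh^d}\sum_{i\in b}\mathbf K(u_i)(1,u_i^\top)\hat W_{2,i},\qquad \hat r_b=\Big[\hat\Gamma^{-1}\frac1{Qh^d}\sum_{i\in b}\mathbf K(u_i)(\hat W_{1,i}-\hat a_i)\Big]_1,$$
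$$\hat V_b=\frac{1}{Qh^d\|K\|_2^2\,\hat\Gamma_{11}^2}\sum_{i\in b}K^2(u_i)(\hat W_{1,i}-\hat r_b\hat W_{2,i}-\hat a_i)^2.$$
Here $[\cdot]_1$ is the first coordinate, and undefined quantities are set to zero.

*Step 2.* Let $\chi$ be the odd function with $\chi(u)=-\log(1-u+u^2/2)$ on $[0,1]$ and $\chi(u)=\log2$ for $u\ge1$. This is Catoni's function [3]. It is nondecreasing, and $e^{\chi(u)}\le1+u+u^2/2$ for all $u$. Let $\hat r^{a,v}(x)$ be the smallest root $y$ of
$$\sum_b\chi\big(\theta(\hat r_b-y)\big)=0,\qquad \theta=\frac{2\lambda_n}{J\Delta},\quad \Delta=Lh^2\|K\|_2.\tag{4}$$
For related ways of combining block estimates, see Minsker [17] and, under mixing, Lovas and Tukora [14].

*Step 3.* A block *supports* the triple if $\hat V_b\le v$ and at least $Q/k$ of its $Y_i$ are at least $t(a)$. The triple is *accepted* if more than half of the blocks support it. At each lattice point, use $\hat r^{a,v}(x)$ for the accepted triple with the smallest $v$, taking the first $a$ in case of ties. Use $0$ if no triple is accepted. Multilinear interpolation gives a function $\hat r_{n,k}$.

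*Step 4.* Put $\hat r_n=\hat r_{n',k(n')}$, where $n'$ is the largest integer of the form $\lceil e^{\sqrt j}\rceil$ not exceeding $n$. The sequence $k(n)$ tends slowly to infinity and is fixed in the proof of Theorem 3.1.

## 3. Assumptions and main results

Fix a bounded open set $U\subset\mathbb R^d$, the number $L$, and $\nu,s>2$ with
$$1/\nu+1/s<1/2.$$
For $A\ge1$, let $\mathcal P(A)$ be the set of laws $P$ of the model that satisfy the following conditions.

**(M)** The strong mixing coefficients of $Z$ satisfy $\alpha(j)\le Aj^{-\nu}$ for $j\ge1$.

**(D1)** $\tau_F\le A$ and $\bar G(\tau_F)\ge1/A$. On $U$, $1/A\le f\le A$ and $\mathbb E_xT_0^{-2s}\le A$.

**(D2)** For $j\ge1$, the pair $(X_0,X_j)$ has a density bounded by $A^2$ on $U\times U$.

**(D3)** $P(T_0>t\mid X_0=x)\le A\,P(T_0>t)^{1/A}$ for all $t$ and all $x\in U$.

**(R)** $[r]_U\le L$, and $m_2$ is $A$-Lipschitz on $U$.

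Let $\mu_{q,x}$ be $f(x)$ times the conditional law of $(T_0,(Z_j)_{0<|j|\le q})$ given $X_0=x$. To identify the constant we also use:

**(C)** For every $q$, the map $x\mapsto\mu_{q,x}$ is continuous on $U$ in total variation.

For $P\in\mathcal P(A)$, let $\mathcal N_q(P)$ be the set of $P'\in\mathcal P(2A)$ that have the same $G$ and satisfy
$$\operatorname*{ess\,sup}_{x\in U}\|\mu'_{q,x}-\mu_{q,x}\|_{TV}+\sup_t|F'(t)-F(t)|\le1/q.\tag{5}$$
Primes denote quantities computed under $P'$.

**Discussion of the assumptions.** Within the model of Section 2, suppose that the assumptions of [11] hold on a neighbourhood of $S$. Then (M), (D1)–(D3) and (R) hold with $s=4$ for some $U\supset S$, $A$ and $L$. Only (D3) needs comment. In [11] the function $x\mapsto f(x)P(T_0>t\mid X_0=x)$ is Lipschitz, uniformly in $t$. Its integral $P(T_0>t)$ is therefore at least a constant times the $(d+1)$-th power of its supremum.

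Condition (C) is additional, and it is not needed for the rate. By Scheffé's lemma it holds when $f$ and the finite-dimensional densities of $Z$ are continuous.

**Theorem 3.1.** *The sequence $k(n)$ can be chosen, depending only on $d,U,L,\nu,s$, so that the following holds for every $A$, every $P\in\mathcal P(A)$ and every compact $S\subset U$.*

*(i) $\sup_S|\hat r_n-r|=O(\rho_n)$ almost surely.*

*(ii) Assume (C), and let $v_*=\sup_S\sigma_*^2$. Then*
$$\limsup_{n\to\infty}\rho_n^{-1}\sup_{S}|\hat r_n-r|\le\mathcal C(v_*)\quad\text{a.s.}$$
*Moreover, for every $\varepsilon>0$ there is $q$ such that*
$$\sup_{P'\in\mathcal N_q(P)}P'\Big(\sup_S|\hat r_n-r_{P'}|>(\mathcal C(v_*)+\varepsilon)\rho_n\Big)\longrightarrow0.$$

**Theorem 3.2.** *Let $P\in\mathcal P(A)$ satisfy (C) and $[r]_U<L$. Suppose that $T_0$ has a conditional density given $X_0=x$ that is bounded uniformly in $x\in U$. Let $S\subset U$ be compact and convex with nonempty interior. Then, for every $\varepsilon>0$ and every $q\ge1$,*
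$$\inf_{\tilde r_n}\ \sup_{P'\in\mathcal N_q(P)}P'\Big(\sup_S|\tilde r_n-r_{P'}|\ge(\mathcal C(v_*)-\varepsilon)\rho_n\Big)\longrightarrow1.$$
*The infimum is over all estimators, including those that know $G$ and $P$.*

Thus $\mathcal C(v_*)$ is the exact local minimax constant at every such $P$. To compare it with known quantities, put
$$\sigma_c^2(x)=\frac{f(x)}{m_2^2(x)}\mathbb E_x\psi_x^2,\qquad \sigma_w^2(x)=\frac{f(x)}{m_2^2(x)}\mathbb E_x\xi_x^2.$$
The first is the variance for complete data. Up to the factor $\int K^2$, the second is the variance in Theorem 3.3 of [11]. Let $H_q=(O_j)_{0<|j|\le q}$ and, with $0/0=0$,
$$g_q(t)=\frac{\mathbb E_x[\psi_x1_{\{T_0>t\}}\mid H_q]}{\mathbb E_x[1_{\{T_0>t\}}\mid H_q]}.$$

**Theorem 3.3.** *Let $P\in\mathcal P(A)$ satisfy (C). Then $\sigma_c^2\le\sigma_*^2\le\sigma_0^2\le\sigma_w^2$ on $U$, and $\sigma_*^2=\sigma_0^2$ if the $Z_i$ are independent. For every measurable $g(t)=g(t,H_q)$,*
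$$\sigma_q^2(x)\le\sigma_c^2(x)+\frac{f(x)}{m_2^2(x)}\int\mathbb E_x\big[1_{\{T_0>t\}}(\psi_x-g(t))^2\big]\frac{dG(t)}{\bar G^2(t)},\tag{6}$$
*with equality for $q=0$ and $g=g_0$. Consequently, for every $q$,*
$$\sigma_0^2(x)-\sigma_*^2(x)\ge\frac{f(x)}{m_2^2(x)}\int\mathbb E_x\big[1_{\{T_0>t\}}(g_q(t)-g_0(t))^2\big]\frac{dG(t)}{\bar G^2(t)}.\tag{7}$$

The variance $\sigma_0^2$ depends only on the law of $Z_0$ and on $G$. By (7), it is strictly improved whenever the neighbours help to predict $\psi_x$ for a censored observation.

*Remark 3.1* **(Complete data).** If $\bar G(\tau_F)=1$, then $\sigma_w=\sigma_c$, so $\sigma_*=\sigma_c$ whatever the dependence. The gain in (7) requires both censoring and dependence.

## 4. An example

Let the $X_i$ be i.i.d. uniform on $U=(0,1)^d$. Let $(N_i)$ be an independent stationary standard Gaussian AR(1) sequence with correlation $\varrho\in[0,1)$, and let $\Phi$ be the standard normal distribution function. For $r$ smooth and positive on $[0,1]^d$ with $[r]_U<L$, put
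$$T_i=r(X_i)\epsilon_i,\qquad \epsilon_i=\frac{1+\Phi(N_i)}{2\log2}.$$
Since $\mathbb E\epsilon_0^{-1}=\mathbb E\epsilon_0^{-2}$, the relative error regression function is $r$. If $\bar G(\tau_F)>0$, this law satisfies the assumptions of Theorems 3.1–3.3. Indeed, the mixing is geometric, (D3) follows from the Lipschitz argument above, and (C) follows from the continuity of dilations in $L^1$.

Let $e(u)=u^{-1}-u^{-2}$, so that $\psi_x=e(\epsilon_0)/r(x)$ given $X_0=x$. In (6) take
$$g=\frac1{q\,r(x)}\sum_{j=1}^q\frac{\delta_j\,e(Y_j/r(X_j))}{\bar G(Y_j)}.$$
Given $Z$, the summands are independent and bounded, with means $e(\epsilon_j)$. Also, $e(\epsilon_j)$ is a Lipschitz function of $N_j$. Hence $r^2(x)\mathbb E_x(\psi_x-g)^2\le c(q^{-1}+1-\varrho^q)$. The choice $q=\lceil(1-\varrho)^{-1/2}\rceil$ gives
$$\sigma_*^2\le(1+c\sqrt{1-\varrho})\,\sigma_c^2,$$
where $c$ depends only on $\bar G(\tau_F)$.

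On the other hand, let $t_0$ be the lower endpoint of $F$. Then $g_0(t)=0$ for $t<t_0$, and the equality case of (6) gives $\sigma_0^2\ge\sigma_c^2/\bar G(t_0)$. The ratio of the local minimax constant at $\varrho$ to the one at $\varrho=0$ is therefore at most
$$\big\{\bar G(t_0)(1+c\sqrt{1-\varrho})\big\}^{2/(d+4)}.$$
This can be made arbitrarily small by choosing first $G$ and then $\varrho$. For fixed $G$, the constant tends to that of complete data as $\varrho\to1$.

## Conclusion

Under the assumptions of Theorem 3.2, the rate in (1) cannot be improved in the local minimax sense, and its best constant is $\mathcal C(\sup_S\sigma_*^2)$. Serial dependence can only lower this constant. Our upper bounds concern the estimator of Section 2 and not that of [11]. It needs the bound $L$, and we give no explicit formula for $k(n)$.

## 5. Auxiliary results and proofs

The letter $c$ denotes positive constants that do not depend on $n$. The five lemmas below are proved in the Appendix.

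**Lemma 5.1.** *We have $0<\kappa<\infty$. For every $k$ there are numbers $B,R$ and a bounded kernel $K$, vanishing outside $\{|u|<R\}$, such that*
$$\Big|g(0)-\int Kg\Big|\le B\,[g]_{\{|u|<R\}}\quad\text{for all }g,\qquad B+\|K\|_2\le\kappa+1/k.$$
*In particular, $\int K=1$ and $\int uK(u)\,du=0$.*

**Lemma 5.2.** *Let $P\in\mathcal P(A)$ satisfy (C), and work conditionally on $X_0=x\in U$. Let $D\ni0$ be a finite interval of integers and $\mathcal O=\sigma(O_j:j\in D)$.*

*(a) If $D=\{-q,\dots,q\}$, the $\mathcal O$-measurable controls with $t(a)<\tau_F$ are dense in $\mathcal A=\{a\in L^2(\mathcal O):\mathbb E_x[a\mid Z]=0\}$.*

*(b) If $\sigma_*(x)>0$ and $\eta>0$, there is a bounded function $\zeta$ of $(Z_j)_{j\in D}$, not involving $X_0$, such that*
$$\mathbb E_x\zeta=0,\qquad \mathbb E_x[\zeta\psi_x]=1,\qquad \mathbb E_x\big[\mathbb E_x[\zeta\mid\mathcal O]^2\big]\le\frac{(1+\eta)f(x)}{m_2^2(x)\sigma_*^2(x)}.$$

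Let $U_k$ be the set of points of $U$ at distance more than $1/k$ from its boundary. For a triple $(x,a,v)$ put
$$V=\frac{\mathbb E[K^2(u_0)(\xi_x-a)^2]}{h^d\|K\|_2^2\,m_2^2(x)}.$$

**Lemma 5.3.** *Fix $k$. Uniformly over $P\in\mathcal P(k)$ and over triples with $x\in U_k$ and $P(Y_0\ge t(a))\ge1/(2k)$,*
$$\hat r_b=r(x)+\beta+\Xi_b+o_P(\rho_n),\qquad \hat V_b=V+o_P(1).$$
*Here $\beta$ is nonrandom, $|\beta|\le BLh^2$, $\mathbb E\Xi_b=0$ and $\mathbb E\Xi_b^2=(V+o(1))\|K\|_2^2/(Qh^d)$.*

Call a triple *good* if $P(Y_0\ge t(a))\ge2/k$ and $V\le(1-1/k)v$.

**Lemma 5.4.** *For every $k\ge6$ there is $n_k$ such that the following holds for $n\ge n_k$ and $P\in\mathcal P(k)$. We have $Rh_k\le1/k$. With probability at least $1-n^{-1/(2k)}$, all good triples with $x\in U_k$ satisfy*
$$|\hat r_{n,k}(x)-r(x)|\le(1+6/k)(\kappa+1/k)Lh_v^2.$$

The lower bound uses the following construction. Cut each gap between consecutive integers independently with probability $\pi$. This divides $\mathbb Z$ into *segments*. Given the cuts, fill the segments independently. A segment of length $p$ is drawn from a law that has a prescribed density with respect to the $P$-law of $(Z_1,\dots,Z_p)$. The resulting process is stationary, and we censor it with the same $G$.

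**Lemma 5.5.** *Let $P\in\mathcal P(A)$ and $q\ge1$. For every sufficiently small $\pi>0$ there is $\varepsilon_0>0$ with the following property. If all segment densities take values in $[1-\varepsilon_0,1+\varepsilon_0]$, the resulting law satisfies (5), and it satisfies (M) and (D1)–(D3) with $2A$ in place of $A$.*

### Proof of Theorem 3.1

Let $k(n)$ be the largest integer $k\in[6,\sqrt{\log n}]$ with $n_k\le n$. As long as there is none, use the estimate $0$. Then $k(n)\to\infty$, and the exceptional probability in Lemma 5.4 is at most $\exp(-\frac12\sqrt{\log n})$. This is summable along the sequence $\lceil e^{\sqrt j}\rceil$, whose consecutive ratios tend to one. Multilinear interpolation takes convex combinations of lattice values and reproduces $r$ up to $O(\rho_n/\log^2n)$. It therefore remains to exhibit good triples.

Suppose that a set $\mathcal N\subset\mathcal P(2A)$, numbers $v',\eta>0$ and a finite set of controls have the following property. For every law in $\mathcal N$ and every $x$ within distance $\eta$ of $S$, one of these controls satisfies
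$$P(Y_0\ge t(a))\ge\eta,\qquad f(y)\,\mathbb E_y(\xi_x-a)^2\le v'm_2^2(x)\quad\text{for a.e. }y\text{ with }|y-x|\le\eta.\tag{8}$$
Then $V\le v'$ as soon as $Rh\le\eta$. For any $v''>v'$ and large $n$, every lattice point near $S$ thus has a good triple with $v\le v''$. Outside the exceptional event, the error on $S$ is at most $(\mathcal C(v'')+o(1))\rho_n$, uniformly over $\mathcal N$. By the Borel–Cantelli lemma, the same bound holds eventually almost surely under each law in $\mathcal N$.

For (i), take $\mathcal N=\{P\}$ and $a=0$. By (D1), condition (8) holds with a finite $v'$.

For (ii), let $v'>v_*$ and $x_0\in S$. By Lemma 5.2(a) there is a control with $t(a)<\tau_F$ and
$$f(x_0)\mathbb E_{x_0}(\xi_{x_0}-a)^2<v'm_2^2(x_0).$$
Expand the square in (8) and integrate out the censoring times. Both sides become continuous functions of finitely many integrals, against $\mu_{q,x}$ or $\mu_{q,y}$, of fixed functions bounded by $cT_0^{-4}$. Since $s>2$, these functions are uniformly integrable over $\mathcal P(2A)$. By (C) and (5), condition (8) holds for $x$ near $x_0$ and for all laws in $\mathcal N_q(P)$, once $q$ is large and $\eta$ is small. Cover $S$ by finitely many such neighbourhoods, and let $v''\downarrow v_*$. ∎

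### Proof of Theorem 3.2

We use independent signs on many small bumps, as in [13]. The main task is to realise these bumps by stationary processes close to $P$ at the least cost in information.

Fix $x_0\in S$ and a small $\eta>0$. Since $T_0$ has a conditional density, $\sigma_*(x_0)\ge\sigma_c(x_0)>0$. Let
$$v=\sigma_*^2(x_0)/(1+\eta)^5,\qquad h=h_v.$$
In the segment construction, the origin occupies a given position in a segment of length $p$ with probability $w_p=\pi^2(1-\pi)^{p-1}$. Choose $\pi$ small enough for Lemma 5.5 and $p_0$ large enough that
$$\bar w=\sum_{p=2}^{p_0}pw_p\ge(1+\eta)^{-1}.$$
Let $\varepsilon_0\le1/2$ be given by that lemma.

*Step 1. The regression functions.* Let $\bar r$ be the affine Taylor polynomial of $r$ at $x_0$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\varepsilon_1>0$ put
$$r_0(x)=r(x)-\varphi\big(\varepsilon_1\log(|x-x_0|/\varepsilon_1)\big)(r-\bar r)(x).$$
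The product rule gives $[r_0]_U\le[r]_U+c\varepsilon_1\le L$. Also $\|r_0-r\|_\infty\le L\varepsilon_1^2$, and $r_0=\bar r$ near $x_0$.

Take $\phi$ as in the definition of $\kappa$, with $\phi(0)\ge\kappa-\eta$. Let $\mathcal W$ be the ball of centre $x_0$ and radius $e^{-\sqrt{\log n}}$. Since $S$ is convex with nonempty interior, there are $x_1,\dots,x_N\in S$, with $\log N\sim\lambda_n$, such that the functions
$$\phi_j(x)=Lh^2\phi((x-x_j)/h)$$
are supported in disjoint balls $\mathcal W_j\subset\mathcal W$ of radius $ch$. For $\omega\in\{-1,1\}^N$ put $r_\omega=r_0+\sum_j\omega_j\phi_j$. For large $n$, $r_0$ is affine on $\mathcal W$, so $[r_\omega]_U\le L$.

*Step 2. Segments of length at least two.* For $2\le p\le p_0$ and $1\le i\le p$, take $\zeta_{p,i}$ from Lemma 5.2(b) at $x_0$, with position $i$ of the segment as the origin. Let $E_i$ be the event that all covariates of the segment other than $X_i$ lie outside $\mathcal W$, and put $z_{p,i}(x)=\mathbb E[\zeta_{p,i}\mid X_i=x,E_i]$. By (C) and (D2), uniformly on $\mathcal W$,
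$$P(E_i\mid X_i=x)\to1,\qquad z_{p,i}(x)\to0.$$
Give a segment of length $p$ the density
$$1+\gamma\sum_{j=1}^N\omega_j\sum_{i=1}^p\phi_j(X_i)1_{E_i}\big(\zeta_{p,i}-z_{p,i}(X_i)\big),\qquad\gamma=\frac{m_2(x_0)}{f(x_0)\bar w}.\tag{9}$$
Longer segments have density $1$.

At $x\in\mathcal W$, the densities (9) change $m_\ell(x)$ by $\sum_j\omega_j\phi_j(x)(b_\ell+o(1))$. The $o(1)$ is uniform and does not depend on $\omega$, and
$$b_\ell=\gamma f(x_0)\sum_{p,i}w_p\,\mathbb E[\zeta_{p,i}T_i^{-\ell}\mid X_i=x_0],\qquad b_1-r(x_0)b_2=m_2(x_0).\tag{10}$$

At $x\in U\setminus\mathcal W$, the change is $\sum_j\omega_jd_{j,\ell}(x)$, where
$$|d_{j,\ell}(x)|\le ch^2\sum_{0<|i|<p_0}\mathbb E_x\big[T_0^{-2}1_{\{X_i\in\mathcal W_j\}}\big].$$
Thus $\sum_j|d_{j,\ell}|\le ch^2$. The Cauchy–Schwarz inequality with (D2), followed by Hölder's inequality, gives
$$\sum_jd_{j,\ell}^2(x)\le ch^{d+4}\sum_{0<|i|<p_0}\mathbb E_x\big[T_0^{-4}1_{\{X_i\in\mathcal W\}}\big]\le ch^{d+4}|\mathcal W|^{1-2/s}=o(1/n).\tag{11}$$

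*Step 3. Segments of length one.* We use these to make the regression function exactly $r_\omega$. The targets on $U$ are $m_2^\omega=m_2+b_2\sum_j\omega_j\phi_j$ and
$$m_1^\omega=r_\omega m_2^\omega=m_1+(r_0-r)m_2+b_2\sum_j\phi_j^2+(m_2+b_2r_0)\sum_j\omega_j\phi_j.$$
Let $D_\ell$ be $m_\ell^\omega$ minus the value of $m_\ell$ after Step 2, with $D_\ell=0$ outside $U$. By (10), $D_\ell$ is the sum of three parts:

- a part that does not depend on $\omega$, bounded by $c(\varepsilon_1^2+h^4)$;
- a part $\sum_j\omega_j\phi_j\cdot o(1)$, where the $o(1)$ does not depend on $\omega$;
- the part $-\sum_j\omega_jd_{j,\ell}$ on $U\setminus\mathcal W$.

Let $\mathbf t=(1,T_0^{-1},T_0^{-2})^\top$ and $\mathbf G(x)=\mathbb E_x[T_0^2\mathbf t\mathbf t^\top]$. A quadratic polynomial with unit coefficient vector is small only on a subset of $[0,A]$ of uniformly small measure. Since the conditional density is bounded, $\mathbf G(x)^{-1}$ is bounded on $U$. The vector
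$$(e_0,e_1,e_2)^\top=f(X_0)^{-1}\mathbf G(X_0)^{-1}T_0^2\mathbf t$$
is therefore bounded, and $f(x)\mathbb E_x[e_\ell T_0^{-\ell'}]=1_{\{\ell=\ell'\}}$ for $\ell,\ell'\in\{0,1,2\}$. Give segments of length one the density
$$1+w_1^{-1}\big(D_1(X_0)e_1+D_2(X_0)e_2\big).$$

The resulting law $P_\omega$ has $m_\ell=m_\ell^\omega$ on $U$, so its regression function is $r_\omega$. The Lipschitz constant of $m_2^\omega$ is at most $A+O(h)$. For small $\varepsilon_1$ and large $n$, all segment densities are within $\varepsilon_0$ of $1$. By Lemma 5.5, $P_\omega\in\mathcal N_q(P)$ for every $\omega$.

*Step 4. Reduction to independent segments.* Let $\omega$ be uniformly distributed. An estimator whose error on $S$ is less than $Lh^2\phi(0)$ recovers every sign $\omega_j$. We show that the probability of doing so tends to zero.

Reveal the cuts, the censored version of the segment containing index $1$, and the censored versions of the next $\bar n=\lceil(1+\eta)\pi n\rceil$ segments. They cover the sample with probability tending to one. The first segment is independent of the others, and its law is within $O(h^2)$ in total variation of a law that does not depend on $\omega$. It may be discarded. The other $\bar n$ segments are i.i.d.

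We may also delete the third part of $D_\ell$. Indeed, by (11) and the orthogonality of the signs, the squared Hellinger distance caused by this deletion, averaged over $\omega$, is $o(1/n)$ per segment.

Let $P_0$ be the segment law obtained by then setting $\omega=0$. Say that a segment has *type* $j$ if exactly one of its covariates lies in $\mathcal W$ and that covariate lies in $\mathcal W_j$. All other segments have type $0$. The density of a censored segment with respect to $P_0$ is $1+\sum_j\omega_jS_j$, where $S_j$ vanishes outside type $j$, has mean zero under $P_0$, and satisfies $|S_j|\le ch^2$.

For bounded $\zeta$, the quantity $\mathbb E[\mathbb E[\zeta\mid\mathcal O]^2]$ is the supremum of $\mathbb E[2\zeta g-g^2]$ over $\mathcal O$-measurable $g$ with $|g|\le\sup|\zeta|$. It is therefore continuous in total variation. A segment has length $p$ with probability $w_p/\pi$, and segments of length one contribute $o(\|\phi_j\|_2^2)$ to $\mathbb E_{P_0}S_j^2$. Hence (9), (C) and Lemma 5.2(b) give, uniformly in $j$,
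$$\mathbb E_{P_0}S_j^2\le\frac{(1+\eta+o(1))\|\phi_j\|_2^2}{\pi\bar w\,\sigma_*^2(x_0)}.$$
Since $\|\phi_j\|_2^2\le L^2h^{d+4}=2v\lambda_n/n$, we obtain
$$\tfrac12\bar n\,\mathbb E_{P_0}S_j^2\le\big((1+\eta)^{-2}+o(1)\big)\lambda_n.\tag{12}$$

*Step 5. The signs cannot all be recovered.* Let $\mathcal L_j^\pm$ be the product of $1\pm S_j$ over the $\bar n$ segments. Under $P_0$, its logarithm has mean $-(1+o(1))\bar n\,\mathbb E_{P_0}S_j^2/2$ and variance $O(\lambda_n)$. Put $t_n=\lambda_n/(1+\eta)$ and
$$p_j=P_0\big(\min(\mathcal L_j^+,\mathcal L_j^-)\ge e^{-t_n}\mid\text{types}\big).$$
By (12) and Chebyshev's inequality, $\mathbb Ep_j\to1$ uniformly in $j$. By Markov's inequality, $\sum_jp_j\ge N/2$ with probability tending to one.

The law of the types does not depend on $\omega$. Given the types, the segments are independent, and those of type $j$ depend only on $\omega_j$. The largest conditional probability of recovering all the signs is therefore
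$$\prod_{j=1}^N\Big(1-\tfrac12\mathbb E_{P_0}\big[\min(\mathcal L_j^+,\mathcal L_j^-)\mid\text{types}\big]\Big)\le\exp\Big(-\tfrac12e^{-t_n}\sum_jp_j\Big).$$
Its expectation tends to zero, because $Ne^{-t_n}\to\infty$.

Finally, $Lh^2\phi(0)\ge(1-\eta/\kappa)\mathcal C(v)\rho_n$. Choose $\eta$ small and $\sigma_*^2(x_0)$ close to $v_*$. ∎

### Proof of Theorem 3.3

Jensen's inequality gives $\sigma_c\le\sigma_*$, and the choice $\Psi=\xi_x$ gives $\sigma_0\le\sigma_w$. If the $Z_i$ are independent and $\Psi$ is admissible in (2), then $\mathbb E_x[\Psi\mid T_0,C_0]$ is a function of $O_0$. It is again admissible and its second moment is no larger, so $\sigma_*=\sigma_0$.

To prove (6), assume that its right side is finite. Direct integration gives $\delta_0/\bar G(Y_0)=1-\int dM_0/\bar G$. Hence
$$\Psi=\xi_x+\int\frac{g}{\bar G}\,dM_0=\psi_x-\int\frac{\psi_x-g}{\bar G}\,dM_0.$$
Condition on $Z$ and $(C_j)_{j\ne0}$. The last integral then has mean zero and variance $\int1_{\{T_0>t\}}(\psi_x-g(t))^2\,dG(t)/\bar G^2(t)$. This proves (6).

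For $q=0$, Lemma 5.2(a) shows that these variables, with nonrandom $g$, are dense among the admissible ones. The best nonrandom choice is $g_0$, which gives the equality case. Inequality (7) follows by taking $g=g_q$ and applying Pythagoras' theorem on $\{T_0>t\}$. ∎

## Appendix

**Proof of Lemma 5.1.** Clearly $\kappa>0$. Let $\kappa_R$ be the supremum of $g(0)$ over the functions on the ball $\{|u|<R\}$ that satisfy $[g]\le1$ and $\|g\|_2\le1$ there. Taylor's formula and the equivalence of norms on affine functions give, for any ball $\{|u-y|<\varepsilon\}$ contained in it,
$$|g(y)|+\varepsilon|\nabla g(y)|\le c\big(\varepsilon^2+\varepsilon^{-d/2}\|g\|_{L^2(|u-y|<\varepsilon)}\big).\tag{13}$$
Thus $\kappa\le\kappa_R<\infty$.

For each such $g$ and large $R$, some shell $\{j-1<|u|<j+2\}$ with $1\le j\le R-2$ carries at most $c/R$ of $\int g^2$. By (13), $|g|+|\nabla g|=o(1)$ on $\{j\le|u|\le j+1\}$ as $R\to\infty$, uniformly in $g$. A smooth radial cutoff on this shell produces a compactly supported $\phi$ with $\phi(0)=g(0)$, $\|\phi\|_2\le1$ and $[\phi]\le1+o(1)$. So $\kappa_R\to\kappa$.

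Embed $g$ as $(\nabla^2g,g)$ in $L^\infty\times L^2$ with the maximum norm. By the Hahn–Banach theorem,
$$g(0)=\mathcal T(\nabla^2g)+\int K^0g,\qquad \|\mathcal T\|+\|K^0\|_2=\kappa_R,$$
for a linear functional $\mathcal T$ and a function $K^0$ on the ball. Let $K$ be the convolution of $K^0$ with the uniform density on $\{|u|<\varepsilon\}$. It is bounded, $\|K\|_2\le\|K^0\|_2$, and the required inequality holds on the ball of radius $R+\varepsilon$ with $B=\|\mathcal T\|+\varepsilon^2/2$. Take $R$ large and $\varepsilon$ small. ∎

**Proof of Lemma 5.2.** (a) For $a\in L^2(\mathcal O)$, let $\Pi_ja$ be obtained by integrating out $C_j$ and then multiplying by $\delta_j/\bar G(T_j)$. Since $T_j=Y_j$ when $\delta_j=1$, this defines a bounded operator on $L^2(\mathcal O)$. The product of all the $\Pi_j$, $j\in D$, maps $a$ to $\mathbb E_x[a\mid Z]\prod_j\delta_j/\bar G(T_j)$, so it vanishes on $\mathcal A$. By telescoping, every element of $\mathcal A$ is a sum of elements of the ranges of the operators $1-\Pi_j$.

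Fix $j$, and let $\varphi$ run through the indicators $1_{\{O^{(j)}\in\mathcal R\}}$. The variables $\varphi\delta_j1_{\{Y_j\le t\}}$ and $\varphi(1-\delta_j)1_{\{Y_j\le t\}}$ span a dense subspace of $L^2(\mathcal O)$. The operator $1-\Pi_j$ maps the first to zero and the second to
$$\varphi\Big((1-\delta_j)1_{\{Y_j\le t\}}-\frac{\delta_jG(Y_j\wedge t)}{\bar G(Y_j)}\Big)=\varphi\int g\,dM_j,\qquad g(u)=1_{\{u\le t\}}+\frac{G(u\wedge t)}{\bar G(u)}.$$
The identity follows from $\int_0^yg\,d\Lambda=G(y\wedge t)/\bar G(y)$.

For any nonrandom $g$ we have $\mathbb E_x(\varphi\int g\,dM_j)^2\le\int_0^{\tau_F}g^2\,d\Lambda$. Rational combinations of the functions $1_{[0,t]}$, with rational $t<\tau_F$, are dense in $L^2([0,\tau_F],d\Lambda)$. This proves (a).

(b) This is the usual duality for score operators [23]. Define $\mathcal A$ as in (a) for the given $D$. Its orthogonal complement in $L^2(\mathcal O)$ is the closure of the set of variables $\mathbb E_x[\zeta\mid\mathcal O]$, where $\zeta$ is a bounded function of $(Z_j)_{j\in D}$. Let $\Psi$ be the projection of $\xi_x$ on this complement. It is admissible in (2), so $\mathbb E_x\Psi^2\ge m_2^2(x)\sigma_*^2(x)/f(x)$.

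Choose bounded $\zeta_l$ with $\mathbb E_x[\zeta_l\mid\mathcal O]\to\Psi/\mathbb E_x\Psi^2$ in $L^2$. Then
$$\mathbb E_x[\zeta_l\psi_x]=\mathbb E_x[\zeta_l\xi_x]\to1,\qquad \mathbb E_x\big[\mathbb E_x[\zeta_l\mid\mathcal O]^2\big]\to1/\mathbb E_x\Psi^2.$$
Centring $\zeta_l$ leaves the first quantity unchanged and does not increase the second. Rescale for a large $l$. ∎

**Proof of Lemma 5.3.** All bounds below are uniform in the sense of the lemma. Note that $h^2\asymp(Qh^d)^{-1/2}\asymp\rho_n$ and $1+T_i^{-1}\le cT_i^{-2}$. Put $I_i=1_{\{|u_i|\le R\}}$, where we may assume $R\ge1$.

*Variances.* Let $\Upsilon_i$ be the shifts of a function of a bounded number of consecutive observations, with $|\Upsilon_i|\le cT_i^{-2}I_i$. Then $\|\Upsilon_0\|_s\le ch^{d/s}$. The sequence $(Z_i,C_i)$ has the same mixing coefficients as $Z$.

Davydov's inequality [4] bounds the covariance of two variables by $c\alpha^{1-2/s}$ times the product of their $L^s$ norms, where $\alpha$ is the mixing coefficient between them. As in Masry [16], we combine it with a bound from (D2), obtained here by Hölder's inequality. This gives
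$$|\operatorname{Cov}(\Upsilon_0,\Upsilon_j)|\le ch^{2d/s}\min(h^{2d},j^{-\nu})^{1-2/s},\qquad j\ge1.$$
The sum over $j$ is $O(h^{2d(1-1/s-1/\nu)})=o(h^d)$. Therefore
$$\operatorname{Var}\sum_{i\in b}\Upsilon_i=Q\big(\mathbb E\Upsilon_0^2+o(h^d)\big),\qquad \sum_{i\in b}\Upsilon_i^2=Q\big(\mathbb E\Upsilon_0^2+o_P(h^d)\big).\tag{14}$$
For the second statement, apply the first to $\Upsilon_i^2\wedge y$. The remainder has mean at most $ch^dy^{1-s/2}$, and $y$ is arbitrary.

*Estimation of $\Lambda$.* Let $N(t)=\#\{i\in b:T_i\ge t\}$ and $N^Y(t)=\#\{i\in b:Y_i\ge t\}$. For $t\le\tau_F$,
$$\hat\Lambda(t)-\Lambda(t)=\int_0^t\frac{1_{\{N^Y>0\}}}{N^Y}\,d\sum_{i\in b}M_i-\int_0^t1_{\{N^Y=0\}}\,d\Lambda.$$
Given $Z$, the variable $N^Y(u)$ is binomial with parameters $N(u)$ and $\bar G(u)\ge1/k$. Doob's inequality gives
$$\mathbb E\Big[\sup_{u\le t}|\hat\Lambda(u)-\Lambda(u)|^2\,\Big|\,Z\Big]\le c/N(t).\tag{15}$$
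Also $\operatorname{Var}N(t)\le cQ$ by (M). Hence $N(t(a))\ge Q/(4k)$ with probability tending to one, and $\max_i|\hat a_i-a_i|=O_P(Q^{-1/2})$.

Next, $|\hat W_{\ell,i}-W_{\ell,i}|\le cT_i^{-2}\min(1,|\hat\Lambda-\Lambda|(T_i))$. By (15), the conditional mean of $\sum_{i\in b}I_i|\hat W_{\ell,i}-W_{\ell,i}|$ given $Z$ is at most
$$c\sum_{i\in b}I_iT_i^{-2}N(T_i)^{-1/2}.$$
Let $\varepsilon_n=e^{-\sqrt{\log n}}$, and choose $t^*$ with $P(T_0>t^*)\le\varepsilon_n\le P(T_0\ge t^*)$. With probability tending to one, $N(t^*)\ge Q\varepsilon_n/2$. So the terms with $T_i\le t^*$ contribute $O_P(Qh^d/\sqrt{Q\varepsilon_n})$.

For the other terms, note that $\sum_{i\in b}1/N(T_i)\le1+\log Q$. By (D1), (D3) and Hölder's inequality,
$$\mathbb E[I_0T_0^{-4}1_{\{T_0>t^*\}}]\le ch^d\varepsilon_n^{(1-2/s)/k}.$$
By the Cauchy–Schwarz inequality, these terms contribute $O_P\big((Qh^d\varepsilon_n^{(1-2/s)/k}\log n)^{1/2}\big)$. Altogether,
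$$\sum_{i\in b}I_i\big(|\hat W_{1,i}-W_{1,i}|+|\hat W_{2,i}-W_{2,i}|+|\hat a_i-a_i|\big)=o_P\big(\sqrt{Qh^d}\big).\tag{16}$$
Splitting according to whether $T_i^{-2}$ exceeds a large constant shows that the corresponding sum of squares is $o_P(Qh^d)$.

*Expansion.* Let $\bar r$ be the affine Taylor polynomial of $r$ at $x$. Its slope is bounded, since $0<r\le k$, $[r]_U\le L$ and $x\in U_k$. By definition,
$$\hat r_b-r(x)=\Big[\hat\Gamma^{-1}\frac1{Qh^d}\sum_{i\in b}\mathbf K(u_i)\big(\hat W_{1,i}-\bar r(X_i)\hat W_{2,i}-\hat a_i\big)\Big]_1.$$
By (14), (16) and (R), $\hat\Gamma=m_2(x)I+o_P(1)$. By (16), removing the hats from the average changes it by $o_P(\rho_n)$. The average without hats has variance $O(\rho_n^2)$ and mean
$$\int\mathbf K(u)\,[m_2(r-\bar r)](x+hu)\,du=m_2(x)\int\mathbf K(u)(r-\bar r)(x+hu)\,du+O(h^3).$$
In particular it is $O_P(\rho_n)$.

Put $\beta=\int K(u)(r-\bar r)(x+hu)\,du$. Lemma 5.1 gives $|\beta|\le BLh^2$. Let $\Xi_b$ be the centred first coordinate of the average without hats, divided by $m_2(x)$. Its variance follows from (14), because $\bar r(X_i)=r(x)+O(h)$ when $I_i=1$. The statement on $\hat V_b$ follows from the second part of (14), the bound on the sum of squares, and the consistency of $\hat r_b$ and $\hat\Gamma$. ∎

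**Proof of Lemma 5.4.** Statistics from different blocks are separated by at least $n/\log^2n$ time units when $n$ is large. Suppose that a statistic $\Theta$ of one block takes $D$ values, and let $\mathcal F$ be generated by the statistics of the earlier blocks. Then
$$\mathbb E\sum_y|P(\Theta=y\mid\mathcal F)-P(\Theta=y)|\le2D\,\alpha(\lfloor n/\log^2n\rfloor).$$
Since $\nu>2$, any $J$ block statistics with $O(J)$ values each are within $O(n^{-2})$, in total variation, of independent ones with the same marginal laws.

Call a triple *sound* if $P(Y_0\ge t(a))\ge1/(2k)$ and $V\le(1+1/k)v$. By Lemma 5.3 and Chebyshev's inequality for $N^Y(t(a))$, a block supports a good triple with probability $1-o(1)$. Likewise, it supports a triple that is not sound with probability $o(1)$. The probability that a given good triple is rejected, or that a given unsound triple is accepted, is thus at most
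$$2^J\,o(1)^{J/2}+O(n^{-2})=O(n^{-2}).$$

For a sound triple, (3), (4) and Lemma 5.3 give
$$\mathbb E\Xi_b^2\le(1+1/k+o(1))\frac{J\Delta^2}{2\lambda_n}.$$
Let $z=1+6/k\le2$, $y=r(x)+\beta+z\Delta$ and $\chi_b=\chi(\theta(\hat r_b-y))$. The function $e^\chi$ is bounded and uniformly continuous, and $\theta\rho_n=O(1)$. Hence
$$\mathbb Ee^{\chi_b}\le1-z\theta\Delta+\tfrac12\theta^2(\mathbb E\Xi_b^2+z^2\Delta^2)+o(1).$$
Since $\lambda_n/J\le1/k$, it follows that
$$J\log\mathbb Ee^{\chi_b}\le\lambda_n\Big(-2z+1+\frac1k+\frac{2z^2}k+o(1)\Big)\le-\lambda_n\Big(1+\frac3k+o(1)\Big).$$

If $\hat r^{a,v}(x)>y$, then $\sum_b\chi_b\ge0$. Round each $\chi_b$ upwards to a multiple of $1/J$, which increases the sum by at most $1$. Pass to independent variables and apply Markov's inequality. This gives
$$P(\hat r^{a,v}(x)>y)\le e^{-\lambda_n(1+3/k+o(1))}+O(n^{-2}).$$
The lower tail is symmetric.

There are at most $e^{\lambda_n(1+o(1))}$ triples with $x\in U_k$, and $\frac15\log n\le\lambda_n\le\log n$. So, for large $n$, outside an event of probability at most $n^{-1/(2k)}$, all good triples are accepted, all accepted triples are sound, and all sound triples satisfy
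$$|\hat r^{a,v}(x)-r(x)|\le BLh_v^2+z\Delta\le z(\kappa+1/k)Lh_v^2.$$
The selected triple is then sound, and its $v$ does not exceed that of any good triple at the same point. ∎

**Proof of Lemma 5.5.** Given the cuts, each $Z_i$ has a density within $\varepsilon_0$ of $1$ with respect to its law under $P$. The same holds for any set of coordinates inside one segment, and different segments are independent. This gives (D1)–(D3) with $2A$ when $\varepsilon_0$ is small.

The indices $-q,\dots,q$ lie in one segment with probability at least $1-2q\pi$. So the left side of (5) is at most $cA(q\pi+\varepsilon_0)$, with an absolute constant $c$.

It remains to bound the mixing coefficient $\alpha'(j)$ of the new process. Conditionally on there being a cut in each half of $[0,j]$, the past up to $0$ and the future from $j$ are independent. Hence
$$\alpha'(j)\le c(1-\pi)^{\lfloor j/2\rfloor}.$$
This is at most $2Aj^{-\nu}$ for all $j\ge j_0$, where $j_0$ does not depend on $\varepsilon_0$.

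For $j<j_0$, replace by $1$ the densities of the segments that contain $0$ or $j$. This changes the law by at most $c\varepsilon_0$ in total variation. The modified past is a function of $(Z'_i)_{i\le0}$ and of the cuts and complete segments to the left of $0$. The modified future is a function of $(Z''_i)_{i\ge j}$ and of the cuts and complete segments to the right of $j$. Here $Z'$ and $Z''$ are copies of $Z$, equal if there is no cut between $0$ and $j$ and independent otherwise.

Integrate out the other ingredients, which are independent on the two sides. The covariance of a past event and a future event is then at most, in absolute value, the covariance of two $[0,1]$-valued functions of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge j}$. This is at most $\alpha(j)$. Thus $\alpha'(j)\le\alpha(j)+c\varepsilon_0\le2Aj^{-\nu}$ for $j<j_0$, once $\varepsilon_0$ is small. ∎
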